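# FINITELY CONVERGENT ALGORITHMS FOR COUNTABLE SYSTEMS OF NONCONVEX INEQUALITIES WHOSE CONCAVE PARTS HAVE BOUNDED GAUSSIAN MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yakubovich's estimate of the number of corrections is extended from convex and slightly nonconvex inequalities to differences of convex functions. Suppose that a solution with a margin lies at distance $R$ from the initial point, and that the gradients, divided by the margin, are at most $G$. Suppose also that Gaussian smoothing at scale $s$ changes each concave part by at most the margin. Then $C(1+GR)^2e^{CR^2/s^2}$ corrections suffice in any dimension, although the concave part may change arbitrarily from step to step. For $GR\ge R/s>14$ this is optimal up to the absolute constants. Only corrections are counted, not arithmetic operations.

**1°.** The synthesis of an adaptive system can often be reduced to solving inequalities that are disclosed one at a time ([1]). Let $\mathfrak R$ be a Euclidean space of dimension $n$. At each instant $t=0,1,2,\dots$ an algorithm names a vector $x_t\in\mathfrak R$ and is then shown an inequality

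$$\varphi_t(x)<\alpha_t,\qquad \alpha_t\ge\alpha>0, \tag{1}$$

which may depend on $x_0,\dots,x_t$ in any way. We assume that, for a known $\rho\in(0,1)$, some unknown vector $x_*$ satisfies

$$\varphi_t(x_*)<\rho^2\alpha_t,\qquad t=0,1,2,\dots \tag{2}$$

Let $r$ be the number of *violations*, that is, of instants with $\varphi_t(x_t)\ge\alpha_t$. Our algorithms correct $x_t$ only after a violation, so they are finitely convergent whenever $r<\infty$. We take $x_0=0$ and write $R=|x_*|$ and $\Delta=\alpha(1-\rho^2)$. The matrix $H$ of ([1]) is absorbed into the scalar product.\*

The basic result of ([1]), its Theorem 1, concerns the functions

$$\varphi_t(x)=(K_t(x-a_t),x-a_t),\qquad 0\le K_t\le I. \tag{3}$$

With the best step length it gives $r\le D=R^2\alpha^{-1}(1-\rho)^{-2}$. For convex inequalities known through separating half-spaces, cutting-plane methods ([2]) give estimates logarithmic in $D$. The exact order in that model is $1+n\ln(1+D/n)$ ([3]).

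Much less is known without convexity. Theorem 3 of ([1]) allows $K_t\ge-\varkappa I$ only under the condition

$$\varkappa R^2<\Delta, \tag{4}$$

and Theorem 5 of ([1]) is similar. The initial point must therefore already be close to a solution. Later results on sharp weakly convex problems ([4]) are local in the same sense. Global methods such as ([5]) search a grid in one fixed subspace that carries all the concavity, and no such subspace need exist when $\varphi_t$ changes with $t$. The general bounds of ([6]) involve combinatorial parameters that would still have to be estimated.

We replace convexity, and condition (4), by a bound on a Gaussian mean of the concave part. Theorem 1 gives a dimension-free estimate for an arbitrary initial point. It needs neither smoothness nor a lower bound on the curvature, and it has $D$ as a limiting case. Theorem 2 extends the estimate of ([3]) in the same way. Theorems 3 and 4 contain condition (4) as a special case. Lower bounds are proved in 3°, and an application is given in 4°.

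Our algorithms store an auxiliary function and solve a global maximization problem at each correction. We make no claim about their arithmetic cost.

Relaxation in a space of functions goes back to the method of potential functions ([7]). Gaussian width as a measure of nonlinearity, and the tilting of a measure to make it concentrated, are ideas found in the work of Eldan ([8]).

---

\* Throughout, $\xi$ is a standard Gaussian vector, and $C,c$ are positive absolute constants that may vary from place to place. For a compact set $W$ we put $w(W)=\mathbf E\max_{v\in W}(v,\xi)$. For a convex function, $\nabla$ denotes any chosen subgradient.

---

**2°.** A *certificate at the point* $x$ is a pair $(g,p)$, consisting of a vector $g$ and a finite convex function $p\ge0$ with $p(0)=0$, such that

$$(g,u)+p(u)\ge1\quad\text{for } u=x_*-x. \tag{5}$$

It is *of type* $(G,s)$ if

$$|g|\le G,\qquad \mathbf E\,p(s\xi)\le1. \tag{6}$$

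At a violation we have $\varphi_t(x_t)-\varphi_t(x_*)>\Delta$. This yields a certificate at $x_t$, without knowledge of $x_*$, in each of the following cases.

(I) Let $\varphi_t$ have the form (3), and put $y=x_t-a_t$. The Cauchy inequality for the form $K_t$ gives $(K_ty,x_t-x_*)\ge(1-\rho)\varphi_t(x_t)$. Also $|K_ty|^2\le\varphi_t(x_t)$. Hence we may take $g=-K_ty/[(1-\rho)\varphi_t(x_t)]$ and $p=0$. Here $G^2R^2=D$ and $s$ is arbitrary.

(II) Let $\varphi_t=\varphi^+-\varphi^-$, where $\varphi^\pm$ are finite convex functions depending on $t$. The subgradient inequality for $\varphi^+$ gives (5) with

$$g=\frac{\nabla\varphi^-(x_t)-\nabla\varphi^+(x_t)}{\Delta},\qquad p(u)=\frac{\varphi^-(x_t+u)-\varphi^-(x_t)-(\nabla\varphi^-(x_t),u)}{\Delta}.$$

The second condition in (6) becomes

$$\mathbf E\,\varphi^-(x_t+s\xi)-\varphi^-(x_t)\le\Delta .$$

(III) Let $\varphi_t=\varphi^++F$, where $\varphi^+$ is convex and $F(x_t)-F(x_t+u)\le\max_{v\in W_t}(v,u)$ for all $u$, with a compact set $W_t\ni0$. Take $g=-\nabla\varphi^+(x_t)/\Delta$ and $p(u)=\max_{v\in W_t}(v,u)/\Delta$. Any $s$ with $s\,w(W_t)\le\Delta$ will do. For example, if $F$ is a minimum of $m$ affine functions with slopes of length at most $a$, we can take $w(W_t)\le a\sqrt{2\ln(m+1)}$. In general, no added quadratic form makes such a function convex.

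Call a random vector $X$ *subgaussian* if $\mathbf E\,e^{(X,v)}\le e^{|v|^2/2}$ for all $v$. Expansion at $v=0$ shows that then $\mathbf EX=0$. We use Talagrand's comparison theorem ([9]) in the following form (see [10], Theorems 8.5.5 and 8.6.1). If $X$ is subgaussian, $W\ni0$ is compact and $b=\max_{v\in W}|v|$, then

$$\mathbf P\Big\{\max_{v\in W}(v,X)>C\,(w(W)+yb)\Big\}\le2e^{-y^2},\qquad y\ge0. \tag{7}$$

The next lemma is a consequence of (7). A related comparison in the convex order is proved in ([11]).

**Lemma.** *There is an absolute constant $c_0>0$ with the following property. Let $p\ge0$ be finite and convex, with $p(0)=0$ and $\mathbf E\,p(s\xi)\le1$. Then for every subgaussian $X$ and $0\le\delta\le1$,*

$$\mathbf E\,p(c_0\delta sX)^2\le\delta^2 .$$

Proof. We may take $s=1$. Fix $\lambda\ge4$, and let $W$ be the polar of the closed convex set $\{p\le\lambda\}$. This set contains $0$ in its interior, so $W$ is compact. Put $q(u)=\max_{v\in W}(v,u)$ and $b=\max_{v\in W}|v|$. By the bipolar theorem, $\{p\le\lambda\}=\{q\le1\}$. Markov's inequality therefore gives $\mathbf P\{q(\xi)>1\}\le1/\lambda$.

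Applied to a longest vector of $W$, this yields $\mathbf P\{b\xi_1>1\}\le1/\lambda$, where $\xi_1$ is standard normal. Hence $b\le C/\sqrt{\ln\lambda}$. Further, $q(\xi)$ has a median at most $1$, and its variance is at most $b^2$ by the Gaussian Poincaré inequality. Hence $w(W)\le1+b$.

Apply (7) with $y=\sqrt{3\ln\lambda}$. It gives an absolute constant $C_1$, independent of $\lambda$, such that

$$\mathbf P\{p(X/C_1)>\lambda\}=\mathbf P\{q(X)>C_1\}\le2\lambda^{-3}.$$

Thus $\mathbf E\,p(X/C_1)^2\le16+\int_4^\infty4\lambda^{-2}\,d\lambda=17$. Since $p(au)\le a\,p(u)$ for $0\le a\le1$, the lemma holds with $c_0=1/(5C_1)$. ∎

We now describe the algorithm. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathfrak R)$. For $\sigma>0$ put

$$\Phi_x(\zeta)=\Big(\frac{2}{\pi\sigma^2}\Big)^{n/4}e^{-|\zeta-x|^2/\sigma^2}.$$

Then $\Phi_x^2$ is the density of $x+\sigma\xi/2$, and

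$$\Phi_x\Phi_y=e^{-|x-y|^2/(2\sigma^2)}\,\Phi^2_{(x+y)/2}. \tag{8}$$

The algorithm stores a nonnegative function $h_t\in L^2(\mathfrak R)$, starting from $h_0=\Phi_0$. It names a point

$$x_t\in\operatorname*{argmax}_{y\in\mathfrak R}f_t(y),\qquad f_t(y)=\langle h_t,\Phi_y\rangle. \tag{9}$$

If there is no violation, $h_t$ and $x_t$ are kept. At a violation with certificate $(g,p)$ it puts

$$\begin{gathered}\psi(\zeta)=\big[(g,2(\zeta-x_t))+p(2(\zeta-x_t))-1\big]\Phi_{x_t}(\zeta),\\ h_{t+1}=\max\Big\{0,\;h_t-\frac{\langle h_t,\psi\rangle}{\|\psi\|^2}\,\psi\Big\}.\end{gathered} \tag{10}$$

**Theorem 1.** *Suppose that every violation supplies a certificate at $x_t$ of type $(G,s)$. Let $0<\delta<1$ and $\sigma=c_0\delta s/\sqrt2$. Then algorithm* (9), (10), *which uses neither $G$ nor $R$, is finitely convergent, and*

$$r\le\frac{(G\sigma+2)^2}{(1-\delta)^2}\big(e^{R^2/\sigma^2}-1\big). \tag{11}$$

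*In particular, for $\delta=1/2$,*

$$r\le C(1+GR)^2\,e^{CR^2/s^2}. \tag{12}$$

Proof. Put $\eta=e^{-R^2/(2\sigma^2)}$. By (8), $\|h_0\|=1$ and $f_0(x_*)=\eta$. We show by induction that $f_t(x_*)\ge\eta$, and that every violation lowers $\|h_t\|^2$ by a fixed amount.

Assume $f_t(x_*)\ge\eta$. The function $f_t$ is a convolution of two $L^2$ functions, so it is continuous and tends to zero at infinity. The maximum in (9) is therefore attained, and $f_t(x_t)\ge\eta$. Let a violation occur. Write $x=x_t$, $u=x_*-x$ and $\chi(z)=(g,z)+p(z)-1$.

First, the lemma applied to $X=\xi/\sqrt2$ gives

$$\|\psi\|=\big(\mathbf E\,\chi(\sigma\xi)^2\big)^{1/2}\le G\sigma+\delta+1\le G\sigma+2. \tag{13}$$

Secondly, (8), Jensen's inequality and (5) give

$$\langle\psi,\Phi_{x_*}\rangle=e^{-|u|^2/(2\sigma^2)}\,\mathbf E\,\chi(u+\sigma\xi)\ge e^{-|u|^2/(2\sigma^2)}\chi(u)\ge0. \tag{14}$$

Thirdly, since $h_t\ge0$, the function $h_t\Phi_x/f_t(x)$ is a probability density. Let $\zeta$ have this density, and put $X=\sqrt2\,(\zeta-x)/\sigma$. For every $v$,

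$$\Phi_{x+\sigma v/\sqrt2}(\zeta)=\Phi_x(\zeta)\,e^{(X,v)-|v|^2/2}.$$

Because $x$ is a global maximizer of $f_t$,

$$\mathbf E\,e^{(X,v)-|v|^2/2}=\frac{f_t(x+\sigma v/\sqrt2)}{f_t(x)}\le1 .$$

Thus $X$ is subgaussian. Since $2(\zeta-x)=c_0\delta sX$ and $\mathbf EX=0$, the lemma gives

$$\langle h_t,\psi\rangle=f_t(x)\,\mathbf E\,\chi(c_0\delta sX)\le-(1-\delta)f_t(x)\le-(1-\delta)\eta. \tag{15}$$

By (15), $\psi\ne0$ and its coefficient in (10) is positive. Taking the positive part cannot increase the norm, and it cannot decrease the scalar product with the positive function $\Phi_{x_*}$. Hence (14) gives $f_{t+1}(x_*)\ge f_t(x_*)\ge\eta$, while (13) and (15) give

$$\|h_{t+1}\|^2\le\|h_t\|^2-\frac{\langle h_t,\psi\rangle^2}{\|\psi\|^2}\le\|h_t\|^2-\frac{(1-\delta)^2\eta^2}{(G\sigma+2)^2}.$$

At all times $\|h_t\|\ge f_t(x_*)\ge\eta$. The total decrease is therefore at most $1-\eta^2$, which proves (11). Estimate (12) follows from $e^y-1\le ye^y$. ∎

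**Remark.** In case (I) we may let $\delta\to0$ and $\sigma\to\infty$. The right side of (11) then tends to $G^2R^2=D$, which is Yakubovich's estimate with its constant.

At the other extreme, let $g=0$ and let $p$ be one fixed norm. The successive points of the algorithm then do not depend on $x_*$, so the first $Ce^{CR^2/s^2}$ of them form a $1$-net of the ball of radius $R$ in the norm $p$. This is the dual Sudakov inequality ([12]). Theorem 1 shows that the same count suffices when the norm is chosen anew after each point has been named.

The proof bounds the number of certificates received, whatever their origin. We use this in the next two theorems.

**Theorem 2.** *Suppose that every violation supplies a certificate at $x_t$ of type $(G,s)$, with $G>0$ and $s$ known. Then there is a finitely convergent algorithm with*

$$r\le C\,e^{CR^2/s^2}\Big[1+n\ln\Big(1+\frac{G^2s^2}{n}\Big)\Big]. \tag{16}$$

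For convex inequalities and $s=R$, this is the optimal order found in ([3]).

Proof. We use the separation case of Theorem 2.3 of ([3]). Applied to an intersection of open half-spaces, it states the following. Given a ball $B$ of radius $\varrho$ and a number $\epsilon>0$, a deterministic method proposes points $y_i$ and receives for each a unit vector $a_i$. After at most

$$M=C\big[1+n\ln\big(1+\varrho^2/(n\epsilon^2)\big)\big]$$

proposals it stops, and then no $v\in B$ satisfies $(a_i,v-y_i)>\epsilon$ for all $i$. We average the cuts from one run of this method, as is done for accuracy certificates in ([13]).

Fix a point $z$. Run the method on the ball $B$ with center $z$ and radius $\varrho=s/24$, taking $\epsilon=\min\{\varrho,1/(4G)\}$. Answer its proposals as follows.

If $|y_i-z|>2\varrho$, return $a_i=(z-y_i)/|z-y_i|$ at once. In this case $(a_i,v-y_i)>\epsilon$ on all of $B$. Otherwise use $y_i$ as the current vector until a violation supplies a certificate $(g_i,p_i)$. Then return $a_i=g_i/|g_i|$, or any unit vector if $g_i=0$.

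Suppose the run is completed. From now on, let $i$ range over the proposals of the second kind. There is at least one of these, and

$$\max_{v\in B}\min_i\,(g_i,v-y_i)\le1/4 .$$

By the minimax theorem there are weights $\lambda_i\ge0$ with sum $1$ such that, for $\bar g=\sum\lambda_ig_i$,

$$\sum\lambda_i(g_i,z-y_i)+\varrho|\bar g|\le1/4. \tag{17}$$

For a unit vector $e$, Jensen's inequality conditioned on $(\xi,e)>0$ gives $p_i(s\sqrt{2/\pi}\,e)\le2$. By convexity, $p_i(v)\le1/2$ for $|v|\le s/6=4\varrho$. With $u=x_*-z$ we obtain

$$p_i(x_*-y_i)\le\tfrac12p_i(2u)+\tfrac12p_i(2(z-y_i))\le\tfrac12p_i(2u)+\tfrac14 .$$

Average the inequalities (5) at the points $y_i$ and use (17). The result is

$$(\bar g,u)+\tfrac12\sum\lambda_ip_i(2u)\ge\tfrac12+\varrho|\bar g| .$$

After division by its right side, this is a certificate at $z$ of type $(24/s,\,s/2)$.

Let the successive centers $z$ be named by algorithm (9), (10) with these parameters and $\delta=1/2$. By (11), at most $Ce^{CR^2/s^2}$ runs are completed. Every run, including a last unfinished one, contains at most $M\le C[1+n\ln(1+G^2s^2/n)]$ violations. This proves (16). ∎

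The Gaussian mean of $|u|^2$ grows with $n$, so the term allowed by (4) must be handled separately. In the next two theorems, as in Theorem 3 of ([1]), $R$ denotes a known upper bound for $|x_*|$.

**Theorem 3.** *Suppose that every violation with $|x_t|\le2R$ supplies a vector $g$, a number $\kappa_t$, and a finite convex $p\ge0$ with $p(0)=0$, such that for $u=x_*-x_t$*

$$(g,u)+\kappa_t\frac{|u|^2}{R^2}+p(u)\ge1,$$

$$|g|\le G,\qquad0\le\kappa_t\le\kappa<1,\qquad\mathbf E\,p(s\xi)\le1-\kappa_t,$$

*where $G,s,\kappa$ are known. Then there are algorithms satisfying* (12) *and* (16) *with $G$ replaced by $G'=(G+4/R)/(1-\kappa)$.*

Proof. We have $|u|^2=|x_*|^2-|x_t|^2-2(x_t,u)\le R^2-2(x_t,u)$. Hence

$$(g-2\kappa_tx_t/R^2,\;u)+p(u)\ge1-\kappa_t .$$

Division by $1-\kappa_t$ gives a certificate of type $(G',s)$.

If the algorithm of Theorem 1 or 2 produces a point $x$ with $|x|>2R$, we do not name this point. Instead we give the algorithm the certificate $g=-x/[\,|x|(|x|-R)]$, $p=0$, for which $|g|\le1/R$. The estimates count the certificates of both kinds together, so only finitely many such internal steps occur. ∎

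We return to quadratic inequalities. Let $\varphi_t$ be any polynomial of degree at most two, with quadratic part $(K_tx,x)$. Let $K_t^-\ge0$ be the negative part of the symmetric matrix $K_t$. Denote its eigenvalues by $\mu_1(K_t)\ge\mu_2(K_t)\ge\dots$, continued by zeros.

**Theorem 4.** *Let the $\varphi_t$ be quadratic, and let $|\nabla\varphi_t(x_t)|\le\Lambda$ whenever $|x_t|\le2R$. Suppose that, for a known integer $d\ge1$ and a known $\kappa\in(0,1)$,*

$$\frac{\mu_1(K_t)+\dots+\mu_d(K_t)}{d}\,R^2\le\kappa\Delta,\qquad t=0,1,2,\dots \tag{18}$$

*Then there is a finitely convergent algorithm with*

$$r\le C\,\frac{(1+\Lambda R/\Delta)^2}{(1-\kappa)^2}\,e^{C\kappa d}. \tag{19}$$

Condition (4) is the case $d=1$ of (18). The eigenvectors of $K_t$ are unrestricted.

Proof. At a violation, write $\mu_j=\mu_j(K_t)$ and let $Q$ be the positive part of $K_t^--\mu_dI$. Then $-K_t\le\mu_dI+Q$ and $\operatorname{tr}Q=\sum_{j\le d}(\mu_j-\mu_d)$. Expanding $\varphi_t(x_*)$ about $x_t$ gives the first inequality of Theorem 3 with

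$$g=-\nabla\varphi_t(x_t)/\Delta,\qquad\kappa_t=\mu_dR^2/\Delta\le\kappa,\qquad p(u)=(Qu,u)/\Delta .$$

For $s^2=R^2/(\kappa d)$ we have $\mathbf E\,p(s\xi)=s^2\operatorname{tr}Q/\Delta\le(\kappa-\kappa_t)/\kappa\le1-\kappa_t$. It remains to apply Theorem 3. ∎

**3°.** We turn to lower bounds. They hold for algorithms with unlimited memory and computing power. In this section $|x_*|\le1$.

Any pair $(g,p)$ for which (5) is strict at $x_t$ arises from the inequality (1) with

$$\varphi_t(x)=\alpha-\Delta\big[(g,x-x_t)+p(x-x_t)\big],\qquad\alpha_t=\alpha. \tag{20}$$

This inequality is violated at $x_t$ and satisfies (2). To force $T$ violations, it is therefore enough to answer $T$ successive points by such pairs and afterwards to exhibit one $x_*$ that suits them all. The remaining $\varphi_t$ may be taken to be zero.

Let $p$ be any norm on $\mathbb R^m$. Consider the systems whose violations supply certificates $(g_t,\;p(V_t\,\cdot))$, where $|g_t|\le G$ and $V_t:\mathfrak R\to\mathbb R^m$ is a known linear map of Euclidean operator norm at most $1$. Let $r^*(p,G)$ be the least bound on $r$ that can be guaranteed for these systems in every dimension.

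Let $N(\lambda)$ be the least number of closed $p$-balls of radius $\lambda$ that cover the Euclidean unit ball of $\mathbb R^m$. Put

$$\ell=\max_{|u|\le1}p(u),\qquad E(a)=\sup_{\lambda\ge a}\lambda^2\ln N(\lambda).$$

We have $N(\lambda)\ge2$ exactly when $\lambda<\ell$. Hence $E(a)\ge\ell^2\ln2$ for $a<\ell$. The next theorem determines the exponent for each individual norm, up to a squared logarithm and constant factors in the exponent and in the scale $a$.

**Theorem 5.** *For every norm $p$ and every $G$ with $G\ge\ell>14$,*

$$\Big\lfloor\frac{G^2}{192}\Big\rfloor e^{E(14)/768}\le r^*(p,G)\le CG^2\exp\big\{C\,E(c)\ln^2(2+E(c))\big\}. \tag{21}$$

Proof. We begin with the lower bound. Fix $\lambda\in[14,\ell)$ and a unit vector $z$ with $p(z)=\ell$. Extend $\{0,z,-z\}$ to a maximal subset $\{0,z_1,\dots,z_k\}$ of the unit ball whose pairwise $p$-distances exceed $\lambda$. This subset is a $\lambda$-net, so

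$$k\ge\max\{2,N(\lambda)-1\}\ge\sqrt{N(\lambda)} .$$

Put $L=\lfloor\lambda^2/192\rfloor\ge1$ and $b=(3L)^{-1/2}$. Then $b\lambda\ge8$.

Take a $k$-ary tree of depth $L$, and denote the children of a node $A$ by $A1,\dots,Ak$. Give each internal node $A$ its own block of $m$ coordinates, with projection $V_A$. Give each node other than the root one further coordinate, and let $y_A(x)$ be that coordinate divided by $b$. At the root put $y_A\equiv1$.

For a leaf $\omega$, define $x^\omega$ as follows. For each edge $A\to Aj$ on the path to $\omega$, put $V_Ax^\omega=bz_j$ and $y_{Aj}(x^\omega)=1$. All other coordinates are zero. Then $|x^\omega|^2\le2Lb^2=2/3$.

When the algorithm names $x=x_t$, descend from the root for as long as some child has $y(x)\ge1/2$. Let $A$ be the node reached. We answer according to three cases, and check each answer for any $x_*$ whose tree coordinates are those of some $x^\omega$.

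(a) *The node $A$ is internal, and $p(V_Ax-bz_j)\le4$ for some $j$.* Take as the left side of (5)

$$p(V_A(x_*-x))+4\,[\,y_{Aj}(x_*)-y_{Aj}(x)\,].$$

If the path to $\omega$ passes through $Aj$, the second term exceeds $2$. Otherwise $V_Ax_*$ is at $p$-distance more than $8$ from $bz_j$. The first term then exceeds $4$ and the second exceeds $-2$.

(b) *The node $A$ is internal, and there is no such $j$.* Take

$$p(V_A(x_*-x))+4\,[\,y_A(x)-y_A(x_*)\,].$$

If the path passes through $A$, the first term exceeds $4$ and the second is at least $-2$. Otherwise the second term is at least $2$.

(c) *The node $A$ is a leaf.* Choose a unit vector $e_t$ orthogonal to the tree coordinates, to $x_0,\dots,x_t$, and to the vectors $e_i$ chosen earlier. This is possible when $n$ is large. Take $V_t=0$ and

$$4\,[\,y_A(x)-y_A(x_*)\,]+\tfrac G2\,(e_t,x_*-x).$$

This is at least $2$ if $\omega\ne A$ and $(e_t,x_*)=0$. It is also at least $2$ if $\omega=A$ and $(e_t,x_*)=8/G$.

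In every case $|g_t|\le4/b+G/2\le\lambda/2+G/2\le G$.

After $T=\lfloor G^2/192\rfloor k^L$ steps, some leaf $\omega$ has been reached at most $G^2/192$ times. Put $x_*=x^\omega+(8/G)\sum e_t$, where the sum is over the instants at which $\omega$ was reached. Then $|x_*|^2\le2/3+1/3=1$, and (5) is strict for all $T$ answers. Since $L\ge\lambda^2/384$, we have $k^L\ge\exp\{\lambda^2\ln N(\lambda)/768\}$. Taking the supremum over $\lambda$ proves the lower bound.

For the upper bound, write $p(u)=\max_{v\in W}(v,u)$, where $W$ is the unit ball of the dual norm. Let $N_2(W,\epsilon)$ be the least number of Euclidean balls of radius $\epsilon$ that cover $W$. The duality theorem of ([14]) states that there are absolute constants $a,\beta>0$ with

$$\ln N_2(W,\epsilon)\le\beta\ln N(a\epsilon)\quad\text{for all }\epsilon>0 .$$

Put $c=\min\{1,a/4\}$ and $E=E(c)$. Then $\ln N_2(W,\epsilon)\le CE/\epsilon^2$ for $\epsilon\ge1/4$.

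Let $W'\ni0$ be a maximal subset of $W$ whose pairwise Euclidean distances exceed $1/2$. It has at most $N_2(W,1/4)$ points and lies in the ball of radius $\ell\le2\sqrt E$. Dudley's inequality ([10], Theorem 8.1.3) gives

$$w(W')\le C\int_0^{\ell}\sqrt{\ln N_2(W',\epsilon)}\,d\epsilon\le C\sqrt E\,\ln(2+E).$$

Put $p'(u)=\max_{v\in W'}(v,u)$. Then $p(u)\le p'(u)+|u|/2\le p'(u)+\tfrac14+\tfrac14|u|^2$. Each certificate therefore implies

$$\tfrac43(g_t,u)+\tfrac13|u|^2+\tfrac43p'(V_tu)\ge1,\qquad u=x_*-x_t .$$

The vector $V_t\xi$ becomes standard Gaussian when a suitable independent centered Gaussian vector is added. Jensen's inequality thus gives $\mathbf E\,p'(V_t\xi)\le w(W')$. Theorem 3, with $\kappa=1/3$ and $s=1/(1+2w(W'))$, now yields the upper bound. ∎

Take $m=1$ and $p(u)=|u|/s$, where $G\ge1/s>14$. The certificates are then of type $(G,s)$, and (21) gives

$$r^*\ge\lfloor G^2/192\rfloor\,2^{1/(768s^2)} .$$

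In this range, therefore, (12) is optimal among dimension-free estimates, up to the absolute constants. The factor $G^2$ and the exponential factor are needed simultaneously.

The exponential factor in (19) is also necessary. Cases (a) and (b) use only that the first term is nonnegative and, where stated, exceeds $4$. They remain valid with $p^2/4$ in place of $p$. For $m=1$ and $p(u)=2\sqrt{\kappa d}\,|u|$, the functions (20) then become quadratic and satisfy (18). So if $G=\Lambda/\Delta\ge2\sqrt{\kappa d}>14$, no dimension-free estimate in Theorem 4 can be smaller than $\lfloor G^2/192\rfloor\,2^{\kappa d/192}$.

For quadratic inequalities we can also say exactly when a dimension-free estimate exists.

**Theorem 6.** *Fix $\Lambda>0$ and numbers $\nu_1\ge\nu_2\ge\dots\ge0$. Consider the quadratic systems* (1), (2) *with $|x_*|\le1$, with $\mu_j(K_t)\le\nu_j$ for all $j$ and $t$, and with $|\nabla\varphi_t(x_t)|\le\Lambda$ whenever $|x_t|\le2$. A bound on $r$ independent of the dimension can be guaranteed if and only if*

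$$\lim_{j\to\infty}\nu_j<\Delta .$$

In this notation, condition (4) reads $\nu_1<\Delta$.

Proof. The averages $(\nu_1+\dots+\nu_d)/d$ tend to $\lim\nu_j$. Sufficiency therefore follows from Theorem 4.

Conversely, let all $\nu_j\ge\Delta$. Take any $\kappa\in(0,1)$ and put

$$G=\Lambda/\Delta,\qquad\epsilon=2(1-\kappa)/G,\qquad T=\big\lfloor G^2/(4(1-\kappa))\big\rfloor .$$

Then $T\epsilon^2\le1-\kappa$. Let $n>2T+1$. For $t\le T$, choose a unit vector $e_t$ orthogonal to $x_0,\dots,x_t$ and to $e_0,\dots,e_{t-1}$. For $t<T$, show the inequality (20) with $g=Ge_t$ and $p(u)=\kappa|u|^2$. It belongs to the class considered.

The vector $x_*=\epsilon\sum_{t<T}e_t+\sqrt{1-T\epsilon^2}\,e_T$ has length $1$. For $t<T$ and $u=x_*-x_t$,

$$(g,u)+p(u)\ge G\epsilon+\kappa(u,e_T)^2\ge2(1-\kappa)+\kappa^2>1 .$$

Hence $r\ge T$, and $T\to\infty$ as $\kappa\to1$. ∎

**4°.** In the synthesis problem of ([1]), the control depends linearly on a tactic $\tau\in\mathbb R^N$. The vector of $k$ errors is $S_t\tau$ times an unknown gain, plus an unknown offset. The matrix $S_t$ is computed from the sensors, and the sum of the squares of its entries is at most $\chi_0$.

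Theorem 6 of ([1]) requires the gain to be a scalar in an interval $[\alpha',\alpha'']$ with $\alpha'>0$, and it requires all the errors to be measured. Theorem 1 removes both requirements, at the price of an exponential estimate.

**Theorem 7.** *Let $q$ be a known norm on $\mathbb R^k$. Let the error at instant $t$ be $\Gamma_t(\tau_t)$, where the unknown maps $\Gamma_t$ satisfy*

$$q(\Gamma_t(\tau)-\Gamma_t(\tau'))\le\alpha''q(S_t(\tau-\tau')),\qquad\mathbf E\,q(S_t\xi)\le w .$$

*Let the goal be $q(\Gamma_t(\tau_t))^2<\varepsilon_t$, where $\varepsilon_t\ge\varepsilon$. Suppose that some $\tau_*$ satisfies $q(\Gamma_t(\tau_*))^2\le\rho^2\varepsilon_t$ for all $t$. The positive constants $\alpha'',w,\varepsilon$ and $\rho<1$ are known, and after each step the system learns only $S_t$ and whether the goal was met. Then the tactics can be chosen so that the goal is missed at most*

$$16\exp\Big\{C\,\frac{(\alpha''w)^2\,|\tau_*-\tau_0|^2}{(1-\rho)^2\varepsilon}\Big\}$$

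*times.*

Proof. At a miss, the triangle inequality gives $\alpha''q(S_t(\tau_*-\tau_t))\ge(1-\rho)\sqrt\varepsilon$. Hence

$$g=0,\qquad p(u)=\frac{\alpha''q(S_tu)}{(1-\rho)\sqrt\varepsilon}$$

is a certificate at $\tau_t$ of type $(0,s)$, with $s=(1-\rho)\sqrt\varepsilon/(\alpha''w)$. Move the origin to $\tau_0$ and apply (11) with $\delta=1/2$. ∎

For the Euclidean norm one may take $w^2=\chi_0$, and the gain may be any time-varying matrix of norm at most $\alpha''$. If $q$ is the maximum norm and the rows of $S_t$ have length at most $b$, one may take $w^2=2b^2\ln2k$. With the other parameters fixed, the estimate is then polynomial in the number $k$ of errors. In neither case does it involve $N$ explicitly.

With so little information, exponential growth cannot be avoided. Take $S_t=I$, the Euclidean norm, $\Gamma_t(\tau)=\tau-\tau_*$, $\varepsilon_t=1/4$ and $|\tau_*-\tau_0|\le1$, so that $w^2=k$ is admissible. By comparison of volumes, fewer than $2^k$ balls of radius $1/2$ cannot cover the unit ball. Every deterministic algorithm therefore misses the goal at least $2^k-1$ times for some $\tau_*$.
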